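# The Optimal Convergence Rate of Lagrangian Natural Policy Gradient for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard algorithms for a constrained Markov decision process (CMDP) take natural policy gradient (NPG) steps on a weighted sum of the costs, and differ only in how they choose the weights. Their best known dimension-free rate is $\mathcal O(1/\sqrt T)$. Liu, Zhou, Kalathil, Kumar and Tian reached $\mathcal O(\log T/T)$ by changing the multiplier update, regularizing the value function and adding an inner loop. We show that the best rate obtainable by choosing the weights alone is $T^{-3/4}$, up to logarithms. It is attained by a multiplier built from $\mathcal O(\log T)$ discounted sums of past constraint values. No deterministic rule for the multipliers and step sizes does better, if the rule works with polynomial precision and range. We then show that one extra term in the cost removes this barrier, giving an $\mathcal O(1/T)$ rate with no inner loop.

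## 1 Introduction

A constrained Markov decision process asks for a policy that minimizes one expected cost while keeping $m$ others below given thresholds [1]. Without constraints, NPG converges globally at rate $\mathcal O(1/T)$. This bound is dimension-free: it depends neither on the number of states nor on how well the initial distribution covers them [2].

The usual way to handle constraints is to keep the NPG step and apply it to a weighted sum of the costs. NPG-PD [3] sets the weights by dual ascent. CRPO [4] puts all weight on one cost at a time. PID Lagrangian methods [5] use a feedback controller, and CPO [6] solves a small dual problem at each step. We call such algorithms *Lagrangian NPG methods*. To our knowledge, none has been shown to have a dimension-free rate better than $\mathcal O(1/\sqrt T)$.

Liu et al. [7] obtained $\mathcal O(\log T/T)$ with PMD-PD, which combines a new multiplier update with an inner loop on a KL-regularized value function. They remark that steps on the ordinary Lagrangian do not seem to accelerate convergence. Yet their experiments, which show a rate close to $1/T$, use a single inner step. The regularizer then cancels, and PMD-PD is itself a Lagrangian NPG method. This leaves a basic question open:

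**How fast can NPG on the ordinary Lagrangian converge, under the best possible rule for the multipliers and step sizes?**

**Our contribution.** We determine the optimal dimension-free exponent.

- The long-memory primal-dual algorithm (LM-PD) keeps the policy update of NPG-PD and changes only the multiplier. Its optimality gap and constraint violation are $\mathcal O(T^{-3/4}\log T)$. It needs no ergodicity, no Slater constant and no bound on the optimal multiplier (Theorem 1).
- Every deterministic Lagrangian NPG method has worst-case error $\Omega(T^{-3/4}/\log^3T)$ (Theorem 2). The rule may be nonlinear and adaptive, use negative weights, and output any mixture of its iterates. We require that its weights be polynomially bounded and that it tolerate inverse-polynomial measurement errors.
- Subtracting the KL divergence of the previous policy update from the cost gives rate $\mathcal O(1/((1-\gamma)^2T))$ with one NPG step per iteration (Theorem 3).

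Thus the rate $1/T$ requires a change to the policy step, but it does not require an inner loop.

**Table 1.** Dependence on $T$ of the optimality gap and the constraint violation.

| Algorithm | Policy update | Rate |
|---|---|---|
| NPG-PD [3], CRPO [4] | Lagrangian NPG | $\mathcal O(T^{-1/2})$ |
| PMD-PD [7] | regularized inner loop | $\mathcal O(T^{-1}\log T)$ |
| **LM-PD** (Theorem 1) | Lagrangian NPG | $\mathcal O(T^{-3/4}\log T)$ |
| **Lower bound** (Theorem 2) | Lagrangian NPG | $\Omega(T^{-3/4}/\log^3T)$ |
| **KL feedback** (Theorem 3) | one NPG step, corrected cost | $\mathcal O(T^{-1})$ |

### 1.1 Related Work

**Global convergence for CMDPs.** Under ergodicity, Li et al. [8] obtain $\tilde{\mathcal O}(1/T)$, and Gladin et al. [9] obtain a linear rate with $\tilde{\mathcal O}(m)$ cutting-plane steps. Both solve entropy-regularized MDPs in an inner loop. Ding et al. [10] give single-loop regularized and optimistic methods, the latter with a problem-dependent linear rate. Lu et al. [11] study last-iterate guarantees. These results do not determine what the unmodified NPG step can achieve.

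**Fast rates and lower bounds in convex optimization.** Matrix games have deterministic matrix-vector complexity $\tilde\Theta(\epsilon^{-2/3})$ [12, 13]. Our lower bound corresponds to $\epsilon^{-4/3}$ iterations, and arises from a bias of the NPG step in problems with several states. It uses a resisting oracle [14], a chain like those in [13, 15], and the maximum-volume argument behind barycentric spanners [16].

**Other ideas we use.** The link between policy updates and mirror descent on visitation distributions appears in [17, 7]. Our one-step identity is an exact form of the calculation in [2], and the analysis in [3] already shows that movement of the multiplier is the main source of error. Filters with geometrically spaced time constants are classical in fractional-order control [18], and dyadic time scales also appear in [12]. Our clipping rule is that of augmented Lagrangian methods. Theorem 3 combines error feedback [19] with optimistic gradient ascent [20]. A different state-dependent bonus for policy optimization appears in [21].

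**Notations.** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $D(\cdot\|\cdot)$ is the KL divergence. Maxima, inequalities and positive parts $(\cdot)_+$ of vectors are coordinatewise.

## 2 Preliminaries

### 2.1 Problem Formulation

Consider a finite CMDP $(\mathcal S,\mathcal A,P,c_0,c_{1:m},\rho,\gamma)$, and put $H=1/(1-\gamma)$. Action sets may depend on the state, and $|\mathcal A|\ge3$ denotes an upper bound on their sizes. For any cost $c$, let
$$V_c^\pi(\mu)=\mathbb E\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\,\Big|\,s_0\sim\mu,\ \pi\Big].$$
We write $Q_c^\pi$ for the action value, $A_c^\pi=Q_c^\pi-V_c^\pi$ for the advantage, and $d_\mu^\pi$ for the normalized discounted visitation distribution. The problem is
$$\min_\pi V_{c_0}^\pi(\rho)\quad\text{s.t.}\quad V_{c_{1:m}}^\pi(\rho)\le0 .$$
We assume that it is feasible, and let $\pi^*$ be optimal.

We normalize $|c_0(s,a)|\le1$ and $\|c_{1:m}(s,a)\|\le1$. Constraint costs in $[-1,1]$ meet this condition after division by $\sqrt m$. Under this normalization, a bound is *dimension-free* if it involves only $T$, $H$, $\log|\mathcal A|$ and the norm of an optimal multiplier.

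A *mixture* $\bar\pi$ draws one policy at time zero and then follows it, so its values are averages of values. Define
$$\mathrm{Gap}(\bar\pi)=V_{c_0}^{\bar\pi}(\rho)-V_{c_0}^{\pi^*}(\rho),\qquad \mathrm{Viol}(\bar\pi)=\big\|\big(V_{c_{1:m}}^{\bar\pi}(\rho)\big)_+\big\|.$$
Linear programming duality [1] gives an optimal multiplier $\lambda^*\ge0$, and every mixture satisfies
$$\mathrm{Gap}(\bar\pi)\ge-\|\lambda^*\|\,\mathrm{Viol}(\bar\pi).\tag{1}$$

### 2.2 Lagrangian NPG Methods

Under the softmax parameterization, an NPG step on a cost $c$ is [2]
$$\mathrm{NPG}(\pi,c)(a|s)\ \propto\ \pi(a|s)\exp\big(-Q_c^\pi(s,a)\big),$$
where the step size is absorbed into $c$.

**Definition 1.** A *Lagrangian NPG method* starts from the uniform policy $\pi_0$ and sets
$$\pi_{k+1}=\mathrm{NPG}\Big(\pi_k,\sum_{i=0}^m w_{k,i}c_i\Big),\qquad k=0,\dots,T-1.$$
The weight vector $w_k\in\mathbb R^{m+1}$ is any deterministic function of $T,m,\gamma,|\mathcal A|$ and the reports on $\pi_0,\dots,\pi_k$. The output is a mixture of the iterates.

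A *report* on $\pi$ consists of the vector $(V_{c_i}^\pi(\rho))_{i=0}^m$ and the matrix $(\mathbb E_{d_\rho^\pi}[A_{c_i}^\pi A_{c_j}^\pi])_{i,j=0}^m$. It has *accuracy* $\tau$ if both are given to within $\tau$ in norm.

Up to scaling, the matrix contains the Fisher inner products of the natural gradients, which CPO uses. The other rules mentioned above use only the values, as do ours. Errors in a report affect only the choice of $w_k$; the NPG step itself is exact.

## 3 Long-Memory Primal-Dual (LM-PD) Algorithm and Main Results

Write $g_k=V_{c_{1:m}}^{\pi_k}(\rho)$, and let $\hat g_k$ be its reported value.

**Dual update.** Dual ascent makes the multiplier a running sum of the $\hat g_k$, and such a sum does not damp oscillations. A discounted sum damps those whose period is comparable to its memory. LM-PD keeps one discounted sum for each dyadic memory length and adds them.

**Policy update.** The policy takes one NPG step, with a constant step size, on the Lagrangian cost
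$$\tilde c_k=c_0+\langle\lambda_k,c_{1:m}\rangle .$$

> **Algorithm 1: LM-PD**
>
> **Input:** $T\ge2$. Set $\ell=1+\lceil\log_2T\rceil$, $\;B=H^2\ell\,(T\log|\mathcal A|)^{1/4}$ and $\eta=H\log|\mathcal A|/B$.
>
> **Initialization:** $\pi_0$ is uniform. For $0\le j<\ell$, set $r_j=1-2^{-j}$ and $z_{-1}^j=0\in\mathbb R^m$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. $f_k=\max\{\hat g_k,\ -\frac1\ell\sum_jr_jz_{k-1}^j\}$.
> 2. $z_k^j=r_jz_{k-1}^j+f_k$ for every $j$.
> 3. $Z_k=\sum_jz_k^j$ and $\lambda_k=Z_k/B$.
> 4. $\pi_{k+1}=\mathrm{NPG}(\pi_k,\eta\tilde c_k)$.
>
> **Output:** the uniform mixture $\bar\pi$ of $\pi_0,\dots,\pi_{T-1}$.

The analysis uses three properties of this multiplier. Unless stated otherwise, sums over $k$ run from $0$ to $T-1$.

**Lemma 1.** *Let $E=\sum_k\langle Z_k,f_k\rangle$.*

1. *For every $k$, we have $\lambda_k\ge0$, $f_k\ge\hat g_k$ and $\langle\lambda_k,f_k\rangle=\langle\lambda_k,\hat g_k\rangle$.*
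2. *We have $\sum_k\|f_k\|^2\le E$ and $\|\sum_kf_k\|^2\le8E$.*
3. *If all partial sums of $h_0,\dots,h_{T-1}\in\mathbb R^m$ have norm at most $M$, then*
$$\Big|\sum_k\langle Z_k,h_k\rangle\Big|\le9\ell\sqrt E\,\Big(M^2T\sum_k\|h_k\|^2\Big)^{1/4}.$$

**Theorem 1.** *There is a universal constant $C$ such that, on every feasible CMDP and with reports of accuracy $1/T$, LM-PD satisfies*
$$\mathrm{Gap}(\bar\pi)\le C\,\frac BT,\qquad \mathrm{Viol}(\bar\pi)\le C(1+\|\lambda^*\|)\frac BT,$$
*where*
$$\frac BT=\frac{(1+\lceil\log_2T\rceil)(\log|\mathcal A|)^{1/4}}{(1-\gamma)^2\,T^{3/4}} .$$

The exponent cannot be improved.

**Theorem 2.** *For every integer $\kappa\ge1$ there is $b_\kappa>0$ such that the following holds for all sufficiently large $T$. Let $\gamma=1/2$, $m=2T^2$ and $|\mathcal A|=T^{8\kappa+26}$. Take any Lagrangian NPG method whose weights satisfy $\|w_k\|\le T^\kappa$. There are a strictly feasible CMDP with $\mathcal O(\log T)$ states and $\lambda^*=0$, and reports of accuracy $T^{-\kappa}$, for which every mixture $\bar\pi$ of $\pi_0,\dots,\pi_T$ satisfies*
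$$\max\{\mathrm{Gap}(\bar\pi),\mathrm{Viol}(\bar\pi)\}\ge\frac{b_\kappa}{T^{3/4}\log^3T}.$$

For these parameters, LM-PD has weights at most $T^2$ (Appendix B). Hence for each $\kappa\ge2$ the optimal dimension-free rate in this class is $\tilde\Theta(T^{-3/4})$.

*Outline of proof idea:* An NPG step from $\pi$ to $\pi^+$ is an exact mirror descent step on visitation distributions, but for the wrong cost. It adds the penalty $D(\pi(\cdot|s)\|\pi^+(\cdot|s))$ at each state $s$ (Lemma 2). NPG therefore avoids states where its own policy keeps changing, even when the optimal policy needs them.

For Theorem 1, the accumulated penalty is bounded by a sum $\sum_k\langle\lambda_k,h_k\rangle$. Here $h_k$ is the change in constraint values from a start distribution that the algorithm does not know. Lemma 1 controls this sum for all such distributions at once.

For Theorem 2, a chain of $N$ actions forces the weights to turn in $N$ new directions, while keeping the violation of order at least $N^{-3/2}$. After seeing the turns, we design a rarely visited state whose policy switches $\tilde\Omega(N)$ times. Its penalty is $\tilde\Omega(N^2/T)$. With $N=\tilde\Theta(\sqrt T)$, this is enough to hide further chains, and the construction repeats.

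## 4 Extensions

### 4.1 A Single-Loop Algorithm with Rate $\mathcal O(1/T)$

The penalty can be computed from two consecutive policies, so it can be refunded at the next step. Put $\delta_0=0$ and
$$\delta_k(s)=D\big(\pi_{k-1}(\cdot|s)\,\|\,\pi_k(\cdot|s)\big).$$
Fix $\Lambda\ge1+\|\lambda^*\|$, and let $\Pi$ be the projection onto $\{\lambda\ge0:\|\lambda\|\le\Lambda\}$. Starting from the uniform policy and $\nu_0=0$, iterate
$$\lambda_k=\Pi(\nu_k+\beta\hat g_k),\qquad \pi_{k+1}=\mathrm{NPG}(\pi_k,\ \eta\tilde c_k-\delta_k),\qquad \nu_{k+1}=\Pi(\nu_k+\beta\hat g_{k+1}).\tag{2}$$
Each iteration evaluates one policy.

**Theorem 3.** *Let $\eta=1/(80H(1+\Lambda))$ and $\beta=1/(8\eta H^2)$. With reports of accuracy $1/T$, the uniform mixture $\bar\pi$ of the iterates $\pi_1,\dots,\pi_T$ of (2) satisfies*
$$\max\{\mathrm{Gap}(\bar\pi),\mathrm{Viol}(\bar\pi)\}\le C'\,\frac{\Lambda\log|\mathcal A|}{(1-\gamma)^2\,T}$$
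*for a universal constant $C'$.*

The dependence on $T$ and $1-\gamma$ is that of the unconstrained NPG bound in [2]. Unlike PMD-PD and LM-PD, this algorithm needs an upper bound on $\|\lambda^*\|$. Without the term $\delta_k$, it would fall under Theorem 2.

### 4.2 Zero Constraint Violation and Inexact Evaluation

As in [7], tightening the constraints removes the violation.

**Corollary 1.** *Suppose some policy has $V_{c_i}^\pi(\rho)\le-\xi<0$ for all $i\ge1$. Let $\epsilon=C(1+6H/\xi)B/T$, and assume $\epsilon\le\xi/3$. Run LM-PD with constraint costs $c_i'=\frac23c_i+\epsilon/H$. For the original problem, its output satisfies $\mathrm{Viol}(\bar\pi)=0$ and $\mathrm{Gap}(\bar\pi)\le CB/T+3H\epsilon/\xi$.*

**Corollary 2.** *Theorem 1 remains true, with a larger universal constant, if each policy step uses an estimate of $Q_{\tilde c_k}^{\pi_k}$ with error at most $T^{-3/4}$ in every entry.*

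## 5 Conclusion

Choosing the multiplier well improves the dimension-free rate of Lagrangian NPG from $T^{-1/2}$ to $T^{-3/4}$, and no further. The obstruction is a penalty that NPG places on states where the policy changes. Refunding that penalty gives the rate $1/T$ in a single loop.

Our lower bound lets $m$ grow with $T$. It does not cover randomized rules, rules that exploit exact real-valued reports, or superpolynomial step sizes. It also leaves open the rate of PMD-PD with one inner step when $m$ is fixed.

## A Supporting Definitions and Results

### A.1 Supporting Results for the Policy Update

Define
$$\mathsf D_\mu(\pi'\|\pi)=H\,\mathbb E_{s\sim d_\mu^{\pi'}}D\big(\pi'(\cdot|s)\|\pi(\cdot|s)\big).$$
This is $H$ times the pseudo KL-divergence of [7]. Consider a trajectory started from $\mu$ and stopped after each action with probability $1-\gamma$. By the chain rule, $\mathsf D_\mu(\pi'\|\pi)$ is the KL divergence between its laws under $\pi'$ and $\pi$.

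**Lemma 2.** *Let $\pi$ have full support, let $\pi^+=\mathrm{NPG}(\pi,c)$, and put $\delta(s)=D(\pi(\cdot|s)\|\pi^+(\cdot|s))$. For all $\pi'$ and $\mu$,*
$$V_c^\pi(\mu)-V_c^{\pi'}(\mu)=\mathsf D_\mu(\pi'\|\pi)-\mathsf D_\mu(\pi'\|\pi^+)+V_\delta^{\pi'}(\mu),\tag{3}$$
$$V_c^\pi(\mu)-V_c^{\pi^+}(\mu)=\mathsf D_\mu(\pi^+\|\pi)+V_\delta^{\pi^+}(\mu),\tag{4}$$
$$V_{c+\delta}^{\pi^+}(\mu)-V_{c+\delta}^{\pi'}(\mu)=\mathsf D_\mu(\pi'\|\pi)-\mathsf D_\mu(\pi'\|\pi^+)-\mathsf D_\mu(\pi^+\|\pi).\tag{5}$$

*Proof.* The difference $\log(\pi/\pi^+)-A_c^\pi$ depends only on the state. Averaging over $a\sim\pi(\cdot|s)$ shows that it equals $\delta(s)$. Substitute this into the performance difference identity
$$V_c^{\pi'}(\mu)-V_c^\pi(\mu)=H\,\mathbb E_{d_\mu^{\pi'}}A_c^\pi$$
to get (3). Taking $\pi'=\pi^+$ gives (4), and subtracting (4) from (3) gives (5). ∎

**Lemma 3.** $\|V_{c_{1:m}}^{\pi'}(\mu)-V_{c_{1:m}}^\pi(\mu)\|^2\le2H^2\,\mathsf D_\mu(\pi'\|\pi)$.

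*Proof.* The left side is at most $H^2\|d_\mu^{\pi'}-d_\mu^\pi\|_1^2$. Under $\pi$, the last state-action pair of the stopped trajectory has law $d_\mu^\pi$, and likewise for $\pi'$. Apply data processing and Pinsker's inequality. ∎

The next lemma uses Khas'minskii's classical moment argument.

**Lemma 4.** *Let $\delta\ge0$ depend only on the state, and suppose $V_\delta^\pi(s)\le b$ for every $s$. If $\theta>0$ and $\theta b<1$, then for all $\pi'$ and $\mu$,*
$$V_\delta^{\pi'}(\mu)\le\frac{\mathsf D_\mu(\pi'\|\pi)}\theta+\frac{V_\delta^\pi(\mu)}{1-\theta b}.$$

*Proof.* Let $Y_t$ be the sum of $\delta$ along the stopped trajectory from time $t$ onward. Summing over the times before stopping,
$$Y_0^n=\sum_t(Y_t^n-Y_{t+1}^n)\le n\sum_t\delta(s_t)Y_t^{n-1}.$$
The Markov property and induction give $\mathbb E_\pi Y_0^n\le n!\,b^{n-1}V_\delta^\pi(\mu)$. Hence
$$\log\mathbb E_\pi e^{\theta Y_0}\le\frac{\theta V_\delta^\pi(\mu)}{1-\theta b}.$$
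Now use the Donsker–Varadhan inequality $\theta\,\mathbb E_{\pi'}Y_0\le\mathsf D_\mu(\pi'\|\pi)+\log\mathbb E_\pi e^{\theta Y_0}$. ∎

### A.2 Supporting Results for the Dual Update

*Proof of Lemma 1.*

**Part 1.** We have $Z_k=\sum_jr_jz_{k-1}^j+\ell f_k$. By the definition of $f_k$, this vector is nonnegative, and it vanishes in every coordinate where $f_k>\hat g_k$.

**Part 2.** Fix $j$ and drop it from the notation. Since $f_k=z_k-rz_{k-1}$,
$$\sum_k\langle z_k,f_k\rangle\ge(1-r)\sum_k\|z_k\|^2+\frac r2\|z_{T-1}\|^2\ge0 .$$
The left sides sum over $j$ to $E$, so each is at most $E$. The case $j=0$ gives the first claim.

For $j=\ell-1$ we have $r\ge1/2$ and $(1-r)T\le1$. Also $\sum_kf_k=z_{T-1}+(1-r)\sum_{k<T-1}z_k$. Therefore
$$\Big\|\sum_kf_k\Big\|^2\le2\|z_{T-1}\|^2+2(1-r)\sum_k\|z_k\|^2\le8E .$$

**Part 3.** Extend $f$ and $h$ by zero, and continue the recursions for $z^j$ to all $k\ge0$. Write $\mathcal Ff(\omega)=\sum_{k\ge0}f_ke^{-ik\omega}$. Then
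$$\mathcal FZ=\Phi\,\mathcal Ff,\qquad \Phi(\omega)=\sum_j\frac1{1-r_je^{-i\omega}}.$$
Put $\vartheta=|1-e^{-i\omega}|$ and $\sigma=\max\{\vartheta,2^{1-\ell}\}\le2$. For every $j$,
$$|1-r_je^{-i\omega}|^2=4^{-j}+r_j\vartheta^2\ge\frac{\sigma^2}4,\qquad \mathrm{Re}\,\frac1{1-r_je^{-i\omega}}\ge\frac{2^{-j}}{4^{-j}+\sigma^2}.$$
Some $j$ has $\sigma/2\le2^{-j}\le\sigma$. It follows that
$$|\Phi|\le\frac{2\ell}\sigma,\qquad \mathrm{Re}\,\Phi\ge\frac2{5\sigma}.$$
Define $\|f\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi\|\mathcal Ff\|^2\sigma^{-1}\,d\omega$. Parseval's identity gives $E\ge\frac25\|f\|_*^2$, and with Cauchy–Schwarz it gives
$$\Big|\sum_k\langle Z_k,h_k\rangle\Big|\le2\ell\|f\|_*\|h\|_*\le4\ell\sqrt E\,\|h\|_*.\tag{6}$$

To bound $\|h\|_*$, let $r=r_{\ell-1}$ and $y_k=\sum_{t\le k}r^{k-t}h_t$. Summation by parts gives $\|y_k\|\le2M$. For $k\ge T$ we have $y_k=ry_{k-1}$, and $1/(1-r)\le2T$. Hence $\sum_{k\ge0}\|y_k\|^2\le12M^2T$.

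Since $|1-re^{-i\omega}|\le\sqrt2\,\sigma$, we have $\|\mathcal Fh\|/\sigma\le\sqrt2\,\|\mathcal Fy\|$. By Cauchy–Schwarz,
$$\|h\|_*^2\le\Big(24M^2T\sum_k\|h_k\|^2\Big)^{1/2}.$$
Substitute this into (6) and use $4\cdot24^{1/4}<9$. ∎

### A.3 A Supporting Result for the Lower Bound

**Lemma 5.** *Let $\Delta\ge2$ and $L>0$. Let $x_0,\dots,x_k\in\mathbb R^K$ have norm at most $2^L$, and suppose that some $K$ of them have determinant at least $\Delta^K$ in absolute value. Then there are an index set $\mathcal I$ with $|\mathcal I|\ge K/L$ and vectors $(u_a)_{a\in\mathcal I}$ of norm at most $1$ such that*
$$\langle u_a,x_t\rangle=-\tfrac\Delta2\mathbf 1\{a=t\}\quad(t\in\mathcal I),\qquad |\langle u_a,x_t\rangle|\le\tfrac\Delta2\quad(0\le t\le k).$$

*Proof.* Let $\mathrm{vol}(\mathcal I)$ be the $|\mathcal I|$-dimensional volume of the parallelepiped spanned by $(x_t)_{t\in\mathcal I}$, with $\mathrm{vol}(\emptyset)=1$. Choose $\mathcal I$ to maximize $\mathrm{vol}(\mathcal I)/(\Delta/2)^{|\mathcal I|}$. The maximum is at least $2^K$ and at most $2^{L|\mathcal I|}$, so $|\mathcal I|\ge K/L$.

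The chosen vectors are linearly independent. Let $(x_a^*)$ be the dual basis in their span. Deleting $a$ multiplies the volume by $\|x_a^*\|$, so maximality gives $\|x_a^*\|\le2/\Delta$. Replacing $a$ by $t\notin\mathcal I$ multiplies the volume by at least $|\langle x_a^*,x_t\rangle|$, so this quantity is at most $1$. Take $u_a=-\frac\Delta2x_a^*$. ∎

## B Analysis of the LM-PD Algorithm (Proof of Theorem 1)

Let $\mu$ be the state marginal of $d_\rho^{\pi^*}$, and let $\delta_k$ be as in Section 4.1. Define
$$G=T\cdot\mathrm{Gap}(\bar\pi),\qquad I=\sum_k\big(V_{\tilde c_k}^{\pi_k}(\mu)-V_{\tilde c_k}^{\pi_{k+1}}(\mu)\big).$$

**Policy analysis.** By (4),
$$\eta I=\sum_k\Big(\mathsf D_\mu(\pi_{k+1}\|\pi_k)+V_{\delta_{k+1}}^{\pi_{k+1}}(\mu)\Big),\tag{7}$$
and all terms are nonnegative. Since $\delta_{k+1}\ge0$,
$$V_{\delta_{k+1}}^{\pi^*}(\rho)=H\,\mathbb E_\mu\delta_{k+1}\le H\,V_{\delta_{k+1}}^{\pi_{k+1}}(\mu).$$
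Sum (3) over $k$, with $\pi'=\pi^*$ and initial distribution $\rho$. We have $\mathsf D_\rho(\pi^*\|\pi_0)\le H\log|\mathcal A|=\eta B$. Using also $\lambda_k\ge0$ and the feasibility of $\pi^*$, we obtain
$$G+\sum_k\langle\lambda_k,g_k\rangle\le B+HI.\tag{8}$$

**Multiplier analysis.** Put $h_k=V_{c_{1:m}}^{\pi_k}(\mu)-V_{c_{1:m}}^{\pi_{k+1}}(\mu)$. Its partial sums have norm at most $2H$. Lemma 3 and (7) give $\sum_k\|h_k\|^2\le2H^2\eta I$. The contribution of $c_0$ to $I$ telescopes, so Lemma 1(3) yields
$$I\le2H+\sum_k\langle\lambda_k,h_k\rangle\le2H+\frac{16\ell H\sqrt E}B\,(\eta TI)^{1/4}.$$
Write $u=E/B^2$ and $v=HI/B$. Then $\eta TI=vT\log|\mathcal A|$. By the definition of $B$, and since $B\ge2H^2$, the last display implies
$$v\le1+16\,u^{1/2}v^{1/4}.$$
If $v\ge2$, this gives $v^{3/4}\le32\sqrt u$. In all cases,
$$v\le2+102\,u^{2/3}.\tag{9}$$

The errors $e_k=\hat g_k-g_k$ have partial sums of norm at most $1$, and $\sum_k\|e_k\|^2\le1/T$. Parts 1 and 3 of Lemma 1 give
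$$\sum_k\langle\lambda_k,g_k\rangle=\frac EB-\frac1B\sum_k\langle Z_k,e_k\rangle\ge Bu-9\ell\sqrt u\ge B(u-9\sqrt u).$$

**Optimality gap bound.** Combining the last inequality with (8) and (9),
$$\frac GB\le3+102\,u^{2/3}+9\sqrt u-u\le C_0-\frac u2\tag{10}$$
for a universal constant $C_0$. In particular, $\mathrm{Gap}(\bar\pi)\le C_0B/T$.

**Constraint violation bound.** Since $g_k\le f_k-e_k$, Lemma 1(2) gives
$$T\cdot\mathrm{Viol}(\bar\pi)\le\sqrt{8E}+1\le B(3\sqrt u+1).$$
By (1) and (10),
$$u/2\le C_0+\|\lambda^*\|(3\sqrt u+1).$$
Hence $\sqrt u=\mathcal O(1+\|\lambda^*\|)$, which proves the theorem. ∎

**Size of the weights.** Apply Lemma 1(3) with $h_k=\hat g_k$, whose norm is at most $H+1$. By Lemma 1(1) the left side equals $E$, so $\sqrt E\le9\ell T(H+1)$. By Lemma 1(2), $\|Z_k\|\le\ell\sqrt{TE}$. For the parameters of Theorem 2 and large $T$, the weights $w_k=\eta(1,\lambda_k)$ therefore have norm at most $T^2$.

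## C Analysis of General Lagrangian NPG Methods (Proof of Theorem 2)

Throughout, $T$ is sufficiently large in terms of $\kappa$. Put
$$\Delta=(\kappa+3)\log T,\qquad L=(\kappa+1)\log_2T,$$
and let $n$ be the least positive integer with
$$4^n\ge1024\,TL^2\Delta\,n.\tag{11}$$
Then $n=\mathcal O(\log T)$ and $4^n=\mathcal O(T\log^4T)$, with constants depending on $\kappa$.

### C.1 The Instances

There are an initial state called the *root*, $n$ *test states* numbered $0,\dots,n-1$, and an absorbing state with zero cost.

The root has a *safe action* with $c_0=1$ and $c_{1:m}=-\mathbf 1/\sqrt m$. It leads to the absorbing state, and it makes the problem strictly feasible. Every other action has
$$c_0=0,\qquad c_{1:m}=\tfrac12(\varphi,-\varphi)$$
for a vector $\varphi\in\mathbb R^{T^2}$ with $\|\varphi\|\le\sqrt2$. On these actions, $\sum_iw_{k,i}c_i=\langle\omega_k,\varphi\rangle$, where $\omega_k$ is determined by $w_k$ and $\|\omega_k\|\le T^\kappa$. Put $W_k=\sum_{t<k}\omega_t$, so that $\|W_k\|\le2^L$.

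**Test states.** Test state $q$ has one action for each vector in a finite set $U_q\cup\{0\}$. All these actions lead to the absorbing state. The policy there is therefore $\pi_k(u|q)\propto e^{-\langle u,W_k\rangle}$. Let
$$X_q(k)=\sum_{t<k}\mathbb E_{u\sim\pi_t(\cdot|q)}\langle\omega_t,u\rangle$$
be the accumulated weighted value of this state. Telescoping the normalizing constants gives
$$X_q(k)=\sum_{t<k}D\big(\pi_t(\cdot|q)\|\pi_{t+1}(\cdot|q)\big)-\log\mathbb E_{u\sim\pi_0(\cdot|q)}e^{-\langle u,W_k\rangle}.$$
Hence
$$X_q(k)\ge\sum_{t<k}D\big(\pi_t(\cdot|q)\|\pi_{t+1}(\cdot|q)\big)+\min_{u\in U_q\cup\{0\}}\langle u,W_k\rangle.\tag{12}$$

**Root actions.** Each root action other than the safe one has a *type* $(\varphi,b,\theta)$. It has vector $\varphi$, moves to test state $q$ with probability $\theta_q$, and otherwise moves to the absorbing state. The *offset* $b$ lies in $\{0,4\Delta,8\Delta\}$, and the type is repeated $e^{8\Delta-b}$ times, which is an integer.

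The total probability of a type under $\pi_k$ is then proportional to $e^{-S_k}$, where its *score* is
$$S_k=b+\langle\varphi,W_k\rangle+\frac12\sum_q\theta_qX_q(k).$$
The safe action forms one more type. It is repeated $e^{8\Delta}$ times, and its score is its accumulated weighted cost.

The remaining types are listed next. Unspecified $\theta_q$ are zero.

* **Chains.** For each *stage* $p=0,\dots,n$ there are $4^p$ chains $(p,i)$, $1\le i\le4^p$. Chains are ordered lexicographically. A chain of stage $p$ has length $N=2^{n-p}$ and its own orthonormal vectors $v_0,\dots,v_N$. It consists of a *head* with $\varphi=v_0/N$ and *links* $j=1,\dots,N$ with $\varphi=v_j-v_{j-1}$.

  The head has offset $0$ if $p=0$, and $4\Delta$ otherwise. Each link has offset $4\Delta$ more than its head. If $p\ge1$, all types in the chain have
  $$\theta_q=\frac1n\quad(q<p-1),\qquad\theta_{p-1}=\frac i{2n4^p}.$$

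* **Copies.** For each $p<n$ and $u\in U_p$, there is a type with $\varphi=u$, offset $4\Delta$, and $\theta_q=1/n$ for $q<p$.

* **Goal.** One type has $\varphi=0$, offset $4\Delta$, and $\theta_q=1/n$ for all $q$.

Playing the goal and then the zero action has zero cost in every coordinate. Since $c_0\ge0$, the optimal value is $0$, and $\lambda^*=0$ is an optimal multiplier.

We will have $|U_q|\le T+1$. The number of types is then at most $4^{n+1}+n(T+1)+2\le T^2$, so the root has at most $T^{8\kappa+26}$ actions.

### C.2 The Adversary

We choose the vectors while the method runs. A vector chosen at time $k$ is *fresh* if it has norm $1$ and is orthogonal to $W_0,\dots,W_k$ and to all earlier fresh vectors. Only $\mathcal O(4^n)$ fresh vectors are needed, so dimension $T^2$ suffices.

The adversary maintains a set of *revealed* types and a current chain. In that chain, $v_0,\dots,v_j$ have been chosen for some $j<N$, and we call $v_j$ the *frontier*. Initially the current chain is $(0,1)$, its $v_0$ is fresh, and only its head and the safe action are revealed.

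At each time $k=0,\dots,T$, the vector $W_k$ is determined by earlier reports. If the frontier satisfies $\langle v_j,W_k\rangle\ge\Delta$, we say that a *discovery* occurs, and the adversary does the following.

1. It chooses $v_{j+1}$ fresh and reveals link $j+1$.
2. If this completes the last chain of stage $p$, it defines $U_p$ as below and reveals the copies of its elements.
3. If the current chain is complete, it moves to the next chain, chooses its $v_0$ fresh, and reveals its head.

Whether or not a discovery occurs, the frontier now has inner product less than $\Delta$ with $W_k$.

The adversary then gives the exact report on the policy obtained from $\pi_k$ by conditioning the root action to be of a revealed type. Revealed types lead only to test states that are already defined, so this report does not depend on later choices.

There is at most one discovery at each time, and none at time $0$. Stage $n$ needs $4^n>T$ discoveries, so it is never completed. After time $T$, all remaining chain vectors are chosen fresh, and every undefined $U_q$ is set to $\emptyset$. This fixes the CMDP.

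**Definition of $U_p$.** Suppose stage $p$ is completed at time $k$. It contained $K=2^{n+p}$ discoveries. Let $x_t$ be the projection of $W_t$ onto the span of the $K$ frontiers at which these discoveries occurred.

At each of these discovery times, $W_t$ has component at least $\Delta$ along the frontier being discovered, and component zero along all later frontiers. The corresponding $x_t$ thus form a triangular matrix with determinant at least $\Delta^K$. Apply Lemma 5 to $x_0,\dots,x_k$, choose a fresh vector $y_p$, and set
$$U_p=\{u_a+y_p:a\in\mathcal I\}.$$
These vectors have norm at most $\sqrt2$, as required.

**Lemma 6.** *Suppose $U_p$ is defined at time $k$. Then $|\langle u,W_t\rangle|\le\Delta/2$ for all $u\in U_p$ and $t\le k$. For all $t\ge k$,*
$$X_p(t)\ge32n\Delta\,4^{p+1}+\min_{u\in U_p\cup\{0\}}\langle u,W_t\rangle .$$

*Proof.* The first claim follows from Lemma 5, because $y_p$ is orthogonal to $W_0,\dots,W_k$.

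At time $a\in\mathcal I$, the action $u_a+y_p$ has unnormalized weight $e^{\Delta/2}\ge T^2$ in test state $p$. Each of the at most $T+1$ other actions has weight $1$. So $u_a+y_p$ has probability at least $3/4$.

The policies at consecutive times of $\mathcal I$ are therefore at total variation distance at least $1/2$. The distances between successive iterates up to time $k$ thus sum to at least $(|\mathcal I|-1)/2$. Also $|\mathcal I|\ge K/L\ge2$. By Pinsker's inequality, Cauchy–Schwarz and (11),
$$\sum_{t<k}D\big(\pi_t(\cdot|p)\|\pi_{t+1}(\cdot|p)\big)\ge\frac{(|\mathcal I|-1)^2}{2T}\ge\frac{4^{n+p}}{8TL^2}\ge32n\Delta\,4^{p+1}.$$
Now apply (12). ∎

### C.3 Validity of the Reports

**Lemma 7.** *In the final CMDP, each type that is unrevealed when report $k$ is given has probability at most $e^{-\Delta}$ under $\pi_k$.*

*Proof.* It suffices to show that its score exceeds the minimum score by at least $\Delta$. Let $(p,i)$ be the current chain, with length $N$ and transition probabilities $\theta$. Let $O$ be the offset of its head plus $\frac12\sum_q\theta_qX_q(k)$.

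*The minimum score.* Average the scores in the current chain, with weight $1/2$ on the head and $1/(2N)$ on each link. The vectors telescope to $v_N/(2N)$. The vector $v_N$ is chosen later, so it is orthogonal to $W_k$. The average is therefore $O+2\Delta$, and
$$\text{the minimum score is at most }O+2\Delta.\tag{13}$$

*Unrevealed links of the current chain.* The frontier has inner product less than $\Delta$ with $W_k$, and all later vectors are orthogonal to $W_k$. These links thus have score at least $O+3\Delta$, which suffices by (13).

*All other unrevealed types.* These are the types in later chains, the copies for $U_q$ with $q\ge p$, and the goal. Fix one, with vector $\varphi'$ and transition probabilities $\theta'$. Its offset is at least $4\Delta$.

The sets $U_q$ with $q\ge p$ are defined after time $k$ or are empty. Freshness, Lemma 6 and (12) therefore give
$$\langle\varphi',W_k\rangle\ge-\Delta/2,\qquad X_q(k)\ge-\Delta/2\quad(q\ge p).$$
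If $p=0$, then $O=0$ and the score is at least $3\Delta$, which suffices by (13).

Suppose $p\ge1$. Then $\theta'_q=1/n$ for $q<p-1$, and $\theta'_{p-1}\ge\theta_{p-1}+1/(2n4^p)$. Put
$$O_0=4\Delta+\frac1{2n}\sum_{q<p-1}X_q(k),\qquad X=X_{p-1}(k).$$
We have $O=O_0+\frac12\theta_{p-1}X$, while the score of our type is at least
$$O_0+\tfrac12\theta'_{p-1}X-\Delta.\tag{14}$$

If $X\ge16n\Delta4^p$, then (14) is at least $O+3\Delta$, which suffices by (13).

Otherwise, let $\alpha=\min_{u\in U_{p-1}\cup\{0\}}\langle u,W_k\rangle$. Lemma 6 gives $\alpha<-16n\Delta4^p$ and $X\ge\alpha$. So the minimum is attained in $U_{p-1}$, and the copy of the minimizer has score $O_0+\alpha$. By (14), our type has score at least
$$O_0+\alpha/2-\Delta\ \ge\ (O_0+\alpha)+\Delta .$$
This completes the proof. ∎

The unrevealed types have total probability at most $T^2e^{-\Delta}=T^{-\kappa-1}$. The root is never revisited, so conditioning its action changes no action value and no policy at a test state. Both parts of a report are polynomials of degree at most two in averages of uniformly bounded vectors and matrices over the root action. Conditioning therefore changes them by $\mathcal O(T^{-\kappa-1})$. For large $T$, all reports have accuracy $T^{-\kappa}$.

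### C.4 The Error of the Iterates

We construct a vector $W^\circ$ with $\langle W^\circ,\varphi\rangle\ge1$ for every head, every link and every element of every $U_p$.

In each chain of length $N$, give $W^\circ$ the component $N+j$ along $v_j$. This handles heads and links. The part $W_p^\circ$ belonging to the chains of stage $p$ satisfies
$$1\le\|W_p^\circ\|^2\le4^p\cdot8\,(2^{n-p})^3=8^{n+1}2^{-p}.$$
If $y_p$ was chosen, give $W^\circ$ the component $1+\|W_p^\circ\|$ along it. Each $u_a$ has norm at most $1$ and lies in the span of the chain vectors of stage $p$, so $\langle W^\circ,u_a+y_p\rangle\ge1$. In total,
$$\|W^\circ\|^2\le5\sum_p\|W_p^\circ\|^2\le80\cdot8^n.$$

Let $\bar\pi$ be any mixture of the iterates. Let $\chi$ be its probability of playing the safe action, so that $\mathrm{Gap}(\bar\pi)=\chi$. Let $R$ be its expected discounted sum of the vectors $\varphi$, counting $\varphi=0$ for the safe action.

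The goal is never revealed, so it has probability at most $1/4$ by Lemma 7. Therefore
$$\langle W^\circ,R\rangle\ge\frac34-\chi.$$
The constraint value of $\bar\pi$ is $\frac12(R,-R)-\chi\mathbf 1/\sqrt m$, which gives
$$\mathrm{Viol}(\bar\pi)\ge\frac{\|R\|}2-\chi .$$
Put $\epsilon=1/(8\|W^\circ\|)$. If $\chi\le\epsilon$, then $\|R\|\ge4\epsilon$, and so $\mathrm{Viol}(\bar\pi)\ge\epsilon$. In every case,
$$\max\{\mathrm{Gap}(\bar\pi),\mathrm{Viol}(\bar\pi)\}\ge\epsilon\ge\frac{(4^n)^{-3/4}}{72}\ge\frac{b_\kappa}{T^{3/4}\log^3T}.\qquad∎$$

## D Analysis of the Extensions (Proofs of Theorem 3 and Corollaries 1 and 2)

### D.1 Proof of Theorem 3

**The feedback stays small.** Let $b_k=\max_sV_{\delta_k}^{\pi_k}(s)$. We show by induction that $b_k\le1/20$, starting from $b_0=0$.

We have $2\eta H\|\tilde c_k\|_\infty\le1/40$. Apply (4) to the cost $\eta\tilde c_k-\delta_k$, and then Lemma 4 with $\theta=1$. For every state $s$,
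$$\begin{aligned}\mathsf D_s(\pi_{k+1}\|\pi_k)+V_{\delta_{k+1}}^{\pi_{k+1}}(s)&\le\frac1{40}+V_{\delta_k}^{\pi_{k+1}}(s)-V_{\delta_k}^{\pi_k}(s)\\&\le\frac1{40}+\mathsf D_s(\pi_{k+1}\|\pi_k)+\frac{b_k^2}{1-b_k}.\end{aligned}$$
Thus $b_{k+1}\le1/40+1/380\le1/20$.

It follows that, at each state, the function $q=Q_{\eta\tilde c_k-\delta_k}^{\pi_k}(s,\cdot)$ has range at most $1/40+1/20<\log2$. For $t\in[0,1]$, let $\psi(t)$ be the variance of $q$ under the distribution proportional to $\pi_k(\cdot|s)e^{-tq}$. Taylor's formula for the log-partition function gives
$$\delta_{k+1}(s)=\int_0^1(1-t)\psi(t)\,dt,\qquad D\big(\pi_{k+1}(\cdot|s)\|\pi_k(\cdot|s)\big)=\int_0^1t\,\psi(t)\,dt .$$
Any two of these distributions have density ratio at most $2$, so $\psi(1-t)\le2\psi(t)$. Writing $\mathsf D_k=\mathsf D_\rho(\pi_{k+1}\|\pi_k)$, we conclude that
$$\delta_{k+1}\le1,\qquad V_{\delta_{k+1}}^{\pi_{k+1}}(\rho)\le2\mathsf D_k.\tag{15}$$

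**Policy analysis.** From here on, all values are taken at $\rho$. Sum (5) over $k$ with $\pi'=\pi^*$. The cost on its left side is $\eta\tilde c_k+\delta_{k+1}-\delta_k$, so the feedback terms telescope under $\pi^*$:
$$\eta\sum_k\big(V_{\tilde c_k}^{\pi_{k+1}}-V_{\tilde c_k}^{\pi^*}\big)\le H\log|\mathcal A|+V_{\delta_T}^{\pi^*}-\sum_k\mathsf D_k+\sum_{k=1}^{T-1}\big(V_{\delta_k}^{\pi_{k+1}}-V_{\delta_k}^{\pi_k}\big).$$
By Lemma 4 with $\theta=4$ and by (15), the $k$-th term of the last sum is at most
$$\tfrac14\mathsf D_k+\tfrac14V_{\delta_k}^{\pi_k}\le\tfrac14\mathsf D_k+\tfrac12\mathsf D_{k-1}.$$
Also $V_{\delta_T}^{\pi^*}\le H$. Since $\lambda_k\ge0$ and $\pi^*$ is feasible,
$$T\cdot\mathrm{Gap}(\bar\pi)+\sum_k\langle\lambda_k,g_{k+1}\rangle\le\frac{H(1+\log|\mathcal A|)}\eta-\frac1{4\eta}\sum_k\mathsf D_k.\tag{16}$$

**Multiplier analysis.** Fix $\lambda\ge0$ with $\|\lambda\|\le\Lambda$. The two projections in (2) give
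$$2\beta\langle\hat g_{k+1},\lambda-\nu_{k+1}\rangle\le\|\lambda-\nu_k\|^2-\|\lambda-\nu_{k+1}\|^2-\|\nu_{k+1}-\nu_k\|^2,$$
$$2\beta\langle\hat g_k,\nu_{k+1}-\lambda_k\rangle\le\|\nu_{k+1}-\nu_k\|^2-\|\nu_{k+1}-\lambda_k\|^2.$$
Adding them and using Young's inequality,
$$2\beta\langle\hat g_{k+1},\lambda-\lambda_k\rangle\le\|\lambda-\nu_k\|^2-\|\lambda-\nu_{k+1}\|^2+\beta^2\|\hat g_{k+1}-\hat g_k\|^2 .$$
Lemma 3 gives $\|\hat g_{k+1}-\hat g_k\|^2\le4H^2\mathsf D_k+8/T^2$. Summing over $k$ and accounting for the report errors,
$$\sum_k\langle\lambda-\lambda_k,g_{k+1}\rangle\le\frac{\Lambda^2}{2\beta}+2\beta H^2\sum_k\mathsf D_k+4\beta+2\Lambda .$$
Add this to (16). The divergence terms cancel, because $2\beta H^2=1/(4\eta)$. Maximizing over $\lambda$ gives
$$\mathrm{Gap}(\bar\pi)+\Lambda\,\mathrm{Viol}(\bar\pi)\le C'\Lambda H^2\log|\mathcal A|/T .$$
The left side is at least $\mathrm{Gap}(\bar\pi)$. By (1) and $\Lambda\ge1+\|\lambda^*\|$, it is also at least $\mathrm{Viol}(\bar\pi)$. ∎

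### D.2 Proof of Corollary 1

The strictly feasible policy shows that $\xi\sqrt m\le H$. Hence $\|c'_{1:m}\|\le\frac23+\epsilon\sqrt m/H\le1$, so the normalization holds.

The tightened problem has feasibility margin at least $\xi/3$. Evaluating its Lagrangian at the strictly feasible policy shows that its optimal multipliers have $\ell_1$ norm at most $6H/\xi$. Theorem 1 gives $\frac23V_{c_i}^{\bar\pi}(\rho)+\epsilon\le\epsilon$ for every $i\ge1$, so the original constraints hold.

Finally, mix $\pi^*$ with the strictly feasible policy, giving the latter weight $3\epsilon/(2\xi)$. This mixture is feasible for the tightened problem. The optimal value therefore rises by at most $3H\epsilon/\xi$. ∎

### D.3 Proof of Corollary 2

Let $\zeta_k$ be the error in the estimate of $Q_{\tilde c_k}^{\pi_k}$. The estimate is exactly the action value of $\pi_k$ for the cost
$$\tilde c_k(s,a)+\zeta_k(s,a)-\gamma\,\mathbb E_{s'\sim P(\cdot|s,a),\,a'\sim\pi_k(\cdot|s')}\zeta_k(s',a').$$
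This differs from $\tilde c_k$ by at most $2T^{-3/4}$.

Repeat Appendix B, defining $I$ with these costs. Equation (7) is unchanged. The right side of (8) and the upper bound on $I$ each increase by at most $4HT^{1/4}\le2B/H$. This changes only the universal constants in (9) and (10). ∎
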